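\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E\,}
\newcommand{\VoI}{\mathbf{VoI}}
\newcommand{\q}{\mathbf q}
\newcommand{\PRIORS}{\Delta^{\circ}}
\newcommand{\LL}{\mathcal L}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Inc}{Inc}

\title{The Marginal Value of Information across Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
At a given prior, the marginal value of information can be null, positive and finite, or infinite. We fix the decision problem and ask how this value can vary with the prior. There are $n+1$ states of nature, and the agent observes an $r$-dimensional Brownian signal for a short time~$\theta$. For $r=n$, we prove that the sets of priors with infinite marginal value are exactly the $G_\delta$ sets of measure zero. Each of them is obtained with a value function that is twice differentiable at every other prior, which gives a converse to Alexandrov's theorem. For every~$r$, we characterize the lists of values that can be guaranteed wherever the priors lie, and we show that $1/2+d/(2r)$ is the critical exponent of~$\theta$ for sets of priors of dimension $d<r$. Finally, every compactly supported nonnegative function in~$L^n$ is, almost everywhere, the marginal value of some agent when $r=n$. This fails in~$L^s$ for $s<n$, and it fails when $r<n$.
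\end{abstract}

\section{Introduction}

Two agents who face the same decision problem, and who are offered the same signal, may value it very differently because they do not start from the same belief. A forecasting contract or an insurance menu is a single decision problem addressed to people with many priors. How far do the incentives to learn at one prior constrain the incentives at the others?

For a fixed prior, De Lara and Gossner~\cite{DG} relate the value of information to the local shape of the value function. With two states of nature, observing a Brownian signal for a short time~$\theta$ is worth an amount of order~$\sqrt\theta$ to an \emph{undecided} agent, of order~$\theta$ to a \emph{flexible} agent, and $o(\theta)$ to a \emph{confident} one. Any of these behaviors is easy to produce at one prior. They cannot be assigned freely to all priors at once, because they derive from a single convex function.

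With two states the constraint is light, since the second derivative of the value function is an arbitrary finite measure on an interval. With three states or more, curvature can no longer be placed at will: a kink at one prior forces curvature at others. In this paper, we determine what remains possible, in three respects.

First, we describe where the marginal value can be infinite. When the signal moves beliefs in every direction, the only restrictions on this set of priors are that it has measure zero and that it is a countable intersection of open sets. Moreover, the agent can be taken to be flexible at every other prior, and undecided at none.

Second, we measure how valuable a short observation can be made at many priors simultaneously. The answer depends on the dimension~$r$ of the signal. With bounded payoffs and $N$~arbitrary priors, the best guarantee is of order $\theta+N^{-1/r}\sqrt\theta$. For infinitely many priors, we obtain an exact summability criterion and a sharp exponent in terms of Hausdorff dimension.

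Third, we ask which functions of the prior are marginal values, up to a null set. For a signal that moves beliefs in every direction, integrability to the power~$n$ is enough, and this power is optimal. For any other signal, even some indicator functions are ruled out.

\medskip

We set up the model in Sect.~\ref{sec:model} and state the results in Sect.~\ref{sec:results}. Sect.~\ref{sec:example} applies them to scoring rules, and Sect.~\ref{sec:literature} compares them with earlier work. Background material and all proofs are gathered in the Appendix.

\section{Model, Brownian sources and marginal value}
\label{sec:model}

We use the framework of~\cite{DG}. The set~$K$ of states of nature has $n+1\geq2$ elements, $\Delta$ is the simplex of beliefs, and the \emph{priors} are the elements of the set~$\PRIORS$ of beliefs with full support. An \emph{agent} is described by her action set~$A$, a nonempty compact convex subset of~$\RR^K$. Her \emph{value function} is
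\[
v_A(p)=\max_{a\in A}\ps{p}{a}.
\]
An \emph{information structure} at the prior~$p$ is a random belief~$\q$ with mean~$p$. Its value is $\VoI_A(\q)=\EE v_A(\q)-v_A(p)$.

For geometric purposes, we identify the affine hull of~$\Delta$ isometrically with~$\RR^n$, the uniform belief being the origin. Then $\Delta$ lies in the open unit ball. Lebesgue measure is denoted by~$|\cdot|$. Value functions are exactly the Lipschitz convex functions on~$\Delta$. Indeed, payoff vectors are the affine functions on~$\Delta$, and a Lipschitz convex function is the value function of the closed convex hull of its supporting affine functions at priors.

A function is \emph{twice differentiable} at a point if it has a second order Taylor expansion there. The agent is \emph{undecided} at~$p$ if she has several optimal actions, that is, if $v_A$ is not differentiable at~$p$. She is \emph{flexible} at~$p$ if $v_A$ is twice differentiable at~$p$ with positive definite Hessian.\footnote{In \cite[Sect.~3.3]{DG}, this notion is introduced for action sets with a $C^2$ boundary. The quadratic bounds proved there use only the property that we take as a definition.}

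\subsection*{Brownian sources}

A \emph{source of rank~$r$}, where $1\leq r\leq n$, is a family of drifts $(m_k)_{k\in K}$ in~$\RR^r$ whose affine hull is~$\RR^r$. It has \emph{full rank} if $r=n$. In state~$k$, the agent observes $m_kt+\mathbf W_t$ for $t\leq\theta$, where $\mathbf W$ is a standard Brownian motion in~$\RR^r$. The Brownian example of \cite[Sect.~5.2]{DG} is the case $r=n=1$. We write $\q^\theta_p$ for the posterior reached from the prior~$p$, and we set
\[
\VoI_A(p,\theta)=\VoI_A(\q^\theta_p),
\qquad
V_A^+(p)=\limsup_{\theta\to0}\frac{\VoI_A(p,\theta)}{\theta}.
\]
The number $V_A^+(p)$ is the \emph{marginal value of information} at~$p$. We denote it by~$V_A(p)$ when the upper limit is a limit in~$[0,\infty]$. To first order, the signal moves beliefs through the injective linear map $S_p\colon\RR^r\to\RR^n$ given by
\[
(S_px)_k=p_k\ps{m_k-\bar m(p)}{x},
\qquad\text{where }\bar m(p)=\sum_{k\in K}p_km_k.
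\]

\begin{proposition}[Marginal value at one prior]
\label{pr:one}
Let $A$ be an agent and let $p$ be a prior.
\begin{enumerate}
\item If $v_A$ is twice differentiable at~$p$, then $V_A(p)=\frac12\tr\big(S_p^\top D^2v_A(p)S_p\big)$. In particular, $V_A$ exists and is finite almost everywhere.
\item For a source of full rank, $V_A^+(p)<\infty$ if and only if there is a constant~$C$ such that $\VoI_A(\q)\leq C\,\EE\norm{\q-p}^2$ for every information structure~$\q$ at~$p$.
\end{enumerate}
\end{proposition}

\section{On the dependence on the prior}
\label{sec:results}

In Subsect.~\ref{sub:infinite}, we locate the priors with infinite marginal value. In Subsect.~\ref{sub:rates}, we estimate how large the value of a short observation can be at such priors. In Subsect.~\ref{sub:finite}, we turn to finite marginal values.

\subsection{Infinite marginal value}
\label{sub:infinite}

By Proposition~\ref{pr:one}, the set $\{V_A^+=\infty\}$ is the same for all sources of full rank. It consists of the priors at which the quadratic upper bound of \cite[Sect.~3.3]{DG} fails. If information is priced in proportion to the variance of the posterior, these are the priors at which the agent buys some information however high the unit price.

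Recall that a \emph{$G_\delta$ set} is a countable intersection of open sets.

\begin{theorem}[Priors with infinite marginal value]
\label{th:infinite}
Let the source have full rank. For a set $E\subset\PRIORS$, the following are equivalent:
\begin{enumerate}
\item $E=\{p\in\PRIORS\mid V_A^+(p)=\infty\}$ for some agent~$A$;
\item $E$ is a $G_\delta$ set of measure zero;
\item some agent~$A$ is undecided at no prior, is flexible at every prior outside~$E$, and has $V_A(p)=\infty$ at every $p\in E$.
\end{enumerate}
\end{theorem}

For the agent in the third item, the marginal value exists as a limit at every prior, and it is positive and finite outside~$E$. The set~$E$ may be residual and of dimension~$n$, whereas the priors at which an agent is undecided always lie on countably many hypersurfaces.

In terms of convex analysis, every null $G_\delta$ subset of~$\PRIORS$ is \emph{exactly} the set where some $C^1$ convex function fails to be twice differentiable. The main difficulty is to control the function at every point outside~$E$, since curvature created on~$E$ spreads beyond it. We do so by averaging a random construction which, at each fixed point, succeeds with probability one.

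\subsection{Between undecided and flexible}
\label{sub:rates}

We now consider a source of any rank~$r$. Suppose that, for each $i\geq1$, an observation of length~$\theta_i$ must be worth at least~$y_i$ at some prior~$p_i$. The next result says which lists of targets can be met by a single decision problem, wherever the priors are.

\begin{theorem}[Attainable targets]
\label{th:targets}
Let $Q\subset\PRIORS$ be compact with nonempty interior, and let $\theta_i\in(0,1]$ and $y_i\geq0$ for $i\geq1$. The following are equivalent:
\begin{enumerate}
\item for every sequence $(p_i)$ in~$Q$, some agent~$A$ has $\VoI_A(p_i,\theta_i)\geq y_i$ for all~$i$;
\item there are nonnegative numbers $\lambda$ and $(\kappa_i)$ such that
\begin{equation}
y_i\leq\lambda\theta_i+\kappa_i\sqrt{\theta_i}\quad\text{for all }i,
\qquad\text{and}\qquad\sum_i\kappa_i^r<\infty.
\label{eq:targets}
\end{equation}
\end{enumerate}
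\end{theorem}

The two terms in~\eqref{eq:targets} correspond to the flexible and undecided regimes. Flexibility can be supplied at all priors at once. Indecision has to be shared out of a finite budget, and an amount~$\kappa$ of it uses only~$\kappa^r$ of that budget. The same rule governs uncountable sets of priors. We denote by~$\mathcal H^d$ the Hausdorff measure of dimension~$d$.

\begin{theorem}[Critical exponent for sets of dimension~$d$]
\label{th:exponent}
Let $0<d<r$ and $\gamma=\frac12+\frac{d}{2r}$.
\begin{enumerate}
\item For every $E\subset\PRIORS$ with $\mathcal H^d(E)=0$, there is an agent~$A$ such that
\[
\limsup_{\theta\to0}\theta^{-\gamma}\,\VoI_A(p,\theta)=\infty\quad\text{for all }p\in E.
\]
\item There is a compact set $E\subset\PRIORS$ of Hausdorff dimension~$d$ such that, for every agent~$A$,
\[
\limsup_{\theta\to0}\theta^{-\gamma}\,\VoI_A(p,\theta)<\infty\quad\text{for some }p\in E.
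\]
\end{enumerate}
\end{theorem}

As $d$ goes from $0$ to~$r$, the exponent moves linearly from that of an undecided agent to that of a flexible one. It does not depend on the number of states.

\subsection{Finite marginal value}
\label{sub:finite}

Suppose that we know an agent's marginal value at almost every prior. Does convexity impose any consistency condition on these data? For a source of full rank, it only limits their size.

\begin{theorem}[Prescribed marginal value]
\label{th:profile}
Let the source have full rank.
\begin{enumerate}
\item Every nonnegative $f\in L^n$ with compact support in~$\PRIORS$ equals~$V_A$ almost everywhere, for some agent~$A$. This is false if $L^n$ is replaced by~$L^s$ with $0<s<n$.
\item Let $f\in L^n_{\mathrm{loc}}(\PRIORS)$, and let $A'$ be an agent with $V_{A'}\geq f\geq0$ almost everywhere. For every $\varepsilon>0$, there is an agent~$A$ with $V_A=f$ almost everywhere and $|v_A-v_{A'}|\leq\varepsilon$ on~$\Delta$.
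\end{enumerate}
\end{theorem}

By the second item, marginal values can be lowered to any such~$f$ while the value of every information structure changes by at most~$2\varepsilon$. Full rank is necessary for this freedom.

\begin{proposition}[Rigidity for sources of lower rank]
\label{pr:rigid}
Let $r<n$. There are open sets $U\subset\PRIORS$ of arbitrarily small measure with the following property. For every agent~$A$ and every open set $O\subset\PRIORS$, if $V_A\geq1$ almost everywhere on $U\cap O$, then $V_A\geq1$ almost everywhere on~$O$.
\end{proposition}

In particular, when $|U|<|O|$, the indicator function of $U\cap O$ is not the marginal value of any agent. For $r<n$, we leave open the exact description of the sets $\{V_A^+=\infty\}$ and of the functions~$V_A$.

\section{A scoring example}
\label{sec:example}

A principal offers the same scoring rule, with payments in~$[0,1]$, to $N$~forecasters. She knows their priors, which lie in a compact set $Q\subset\PRIORS$ with nonempty interior. Each forecaster may consult a source of rank~$r$ for a time~$\theta$, and the principal wants all of them to find it worthwhile. A scoring rule is an action set $A\subset[0,1]^K$, so the incentive that she can secure whatever the priors is
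\[
\Inc(N,\theta)=\inf_{p_1,\dots,p_N\in Q}\ \sup_{A\subset[0,1]^K}\ \min_{i\leq N}\VoI_A(p_i,\theta).
\]
The quadratic scoring rule secures an amount of order~$\theta$. Averaging $N$~rules, each of which makes one forecaster undecided, secures an amount of order~$\sqrt\theta/N$. The second guarantee can be improved as soon as $r\geq2$.

\begin{proposition}
\label{pr:scoring}
There are positive constants $c$ and~$C$, depending only on~$Q$ and on the source, such that for all $N\geq1$ and $\theta\in(0,1]$,
\[
c\big(\theta+N^{-1/r}\sqrt\theta\big)\leq\Inc(N,\theta)\leq C\big(\theta+N^{-1/r}\sqrt\theta\big).
\]
\end{proposition}

Thus, in the worst case, tailoring the rule to the priors improves on the order of the quadratic rule until $N$ reaches~$\theta^{-r/2}$. The rule built in the proof offers an $r$-dimensional ball of bets on the drift. These bets are priced so that each forecaster is indifferent among a fraction at least~$1/N$ of them.

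\section{Related literature}
\label{sec:literature}

Radner and Stiglitz~\cite{RS} give conditions for a null marginal value of information, which are extended in~\cite{CS,DGi}. De Lara and Gossner~\cite{DG} add conditions for finite and infinite marginal values. Keppo, Moscarini and Smith~\cite{KMS} compute the value of Brownian information, and its dependence on the prior, with two states. These papers start from a decision problem. To our knowledge, the inverse question of which patterns across priors can arise has not been studied.

Hartline, Li, Shan and Wu~\cite{HLSW} and Chen and Yu~\cite{CY} optimize bounded scoring rules for information acquisition. They find rules with a kink at the prior when the information structure is known, and they give worst-case guarantees for smooth rules. For a finite list of finitely supported information structures, \cite{CY} reduces the problem to a linear program. Theorem~\ref{th:targets} and Proposition~\ref{pr:scoring} quantify the whole transition from one prior to a continuum of priors.

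With two states, Theorem~\ref{th:infinite} reduces to Zahorski's classical description of the sets where a derivative is infinite~\cite{Zahorski}. Our averaging over nested sets is inspired by the one-variable constructions. In several variables, Pavlica~\cite{Pavlica} characterizes the sets where a convex function has no \emph{first} derivative. The points with a quadratic upper bound are known as Lipschitz smooth points~\cite{MZ}, and we know of no earlier characterization of their complement for $n\geq2$.

The closest tool is due to G\'asp\'ar~\cite{Gaspar}. In solving Laczkovich's problem, he shows that a compact set of small measure is sent into finitely many hyperplanes by the proximal map of a convex function with small Lipschitz constant. Our Lemma~\ref{lem:block} follows from his Proposition~3.1 and Lemma~2.5. We claim no novelty for it, and include a direct proof for completeness. It implies that every null set is \emph{contained} in some set $\{V_A^+=\infty\}$. Equality, with twice differentiability at all other points, comes from Lemmas~\ref{lem:choice} and~\ref{lem:everywhere}.

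Buczolich and Seuret~\cite{BS} bound the dimension of the set where a convex function has a given H\"older exponent, and compute it for typical functions. Theorem~\ref{th:exponent} answers the opposite question: which exponent can be imposed on \emph{every} set of a given dimension? Our lower bounds prescribe the volume of subdifferentials in order to bound their size, as in Gromov's proof of the isoperimetric inequality~\cite{MS}.

Finally, Theorem~\ref{th:profile} is in the spirit of Alberti's theorem~\cite{Alberti} that every $L^1$ vector field is the absolutely continuous part of a gradient, and of its extensions~\cite{DMG}. Those results place no sign constraint on the singular part. Convexity does, and it raises the critical exponent from $1$ to~$n$. Prescribing the singular part as well would be a variant of Christoffel's problem, which is subject to nonlocal conditions~\cite{Firey}.

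\appendix

\section{Appendix}

Throughout, $B(x,s)$ is an open ball, $B_s=B(0,s)$, and $\omega_r$ is the volume of the unit ball of~$\RR^r$. The Laplacian is denoted by~$\Lap$, and $\xi$ is a standard Gaussian vector in~$\RR^r$. The positive constants $c$ and~$C$ may change from line to line.

\subsection{Background on convex functions}

Let $u$ be a convex function on~$\RR^r$.

\paragraph{Alexandrov's theorem}
The function~$u$ is twice differentiable almost everywhere, and at each such point~$x$,
\begin{equation}
\partial u(x+h)\subset\nabla u(x)+D^2u(x)h+o(\norm h)B_1.
\label{eq:alexandrov}
\end{equation}
The distributional Hessian of~$u$ is a positive semidefinite matrix of measures, whose absolutely continuous part has density~$D^2u$ \cite[Theorem~14.25]{Villani}.

\paragraph{Monge--Amp\`ere measure}
This is the Borel measure $F\mapsto|\partial u(F)|$. It is weakly continuous under locally uniform convergence of~$u$ \cite[Sect.~1.2]{Gutierrez}. We use the following form of Brenier's theorem~\cite{Brenier,McCann}.
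\begin{quote}
(B) Every compactly supported measure~$\nu$ on~$\RR^r$ of mass $\omega_rR^r$ is the Monge--Amp\`ere measure of exactly one $R$-Lipschitz convex function~$u$ on~$\RR^r$ with $u(0)=0$.
\end{quote}
The conjugate of this function is the convex function on the closed ball of radius~$R$, unique up to a constant, whose gradient transports Lebesgue measure to~$\nu$.

\paragraph{Spherical and Gaussian means}
Let $\mu_u$ be the distributional Laplacian of~$u$, and set
\[
\sigma_u(x,s)=\frac{\mu_u(B(x,s))}{r\omega_rs^{r-1}}.
\]
By Green's formula, the mean of $u-u(x)$ over the sphere of center~$x$ and radius~$t$ is $\int_0^t\sigma_u(x,s)\,ds$. This mean is convex in~$t$, with left derivative $\sigma_u(x,t)$. Hence $\sigma_u(x,s)$ is \emph{nondecreasing in~$s$}, and it is at most the Lipschitz constant of~$u$ on~$B(x,s)$. We also get
\begin{equation}
G_u(x,t):=\EE u(x+t\xi)-u(x)=\EE\int_0^{t\norm\xi}\sigma_u(x,s)\,ds.
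\label{eq:gaussian}
\end{equation}

If $\varphi\geq0$ is convex, Jensen's inequality shows that its supremum on $B(x,s)$ is at most $2^r$ times its average on $B(x,2s)$. Therefore, for $R>0$ and an invertible matrix~$\Gamma$,
\begin{equation}
\EE\varphi(x+t\Gamma\xi)\geq c\sup_{B(x,Rt)}\varphi.
\label{eq:sup}
\end{equation}
Here $c$ depends only on $R$ and~$\Gamma$, and is uniform over compact sets of invertible matrices.

\subsection{Short observations}

For a prior~$p$ and $x\in\RR^r$, let $e_p(x)$ be the belief proportional to $\big(p_k\exp\ps{m_k}{x}\big)_{k\in K}$. Then $De_p(0)=S_p$ and $e_{e_p(x)}(h)=e_p(x+h)$. By Bayes' rule, $\q_p^\theta$ has the law of the belief proportional to
\[
\Big(p_k\exp\big(\sqrt\theta\ps{m_k}{\xi}+\theta\ps{m_k}{m_{\mathbf k}}-\theta\norm{m_k}^2/2\big)\Big)_{k\in K},
\]
where the state~$\mathbf k$ has law~$p$ and is independent of~$\xi$. We use this representation, which shows in particular that $\VoI_A(p,\theta)$ is continuous. The map that sends log-weights to beliefs has bounded first and second derivatives. Thus, for $\theta\leq1$,
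\begin{equation}
\norm{\q_p^\theta-e_p(\sqrt\theta\xi)}\leq C\theta,
\qquad
\norm{\q_p^\theta-p-\sqrt\theta S_p\xi}\leq C\theta(1+\norm\xi^2),
\label{eq:linear}
\end{equation}
where $C$ depends only on the source. Let $v$ be any $L$-Lipschitz convex extension of~$v_A$ to~$\RR^n$. The second inequality gives
\begin{equation}
\big|\VoI_A(p,\theta)-\EE v(p+\sqrt\theta S_p\xi)+v(p)\big|\leq CL\theta.
\label{eq:flat}
\end{equation}

Now fix a prior~$p^0$ and write $e=e_{p^0}$. The function $v\circ e$ is a supremum of functions whose Hessians are bounded by~$CL$. By the first inequality in~\eqref{eq:linear}, for a large enough~$C$ depending only on the source,
\begin{equation}
u_A:=v\circ e+CL\norm{\cdot}^2\ \text{ is convex on }\RR^r,
\qquad
\VoI_A(e(x),\theta)\leq G_{u_A}(x,\sqrt\theta)\quad(\theta\leq1).
\label{eq:leaf}
\end{equation}
Moreover, since $e$ is Lipschitz,
\begin{equation}
\sigma_{u_A}(x,s)\leq CL(1+\norm x+s).
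\label{eq:growth}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:one}]
Let $\varphi\geq0$ be $v$ minus a supporting affine function at~$p$. Then $\VoI_A(\q)=\EE\varphi(\q)$ for every information structure at~$p$.

If $v$ is twice differentiable at~$p$, then $\varphi(q)\leq C\norm{q-p}^2$ on~$\Delta$. By~\eqref{eq:linear} and dominated convergence, $\EE\varphi(\q^\theta_p)/\theta$ tends to $\frac12\EE\ps{D^2v(p)S_p\xi}{S_p\xi}$. With Alexandrov's theorem, this proves the first item.

For a source of full rank, $S_p$ is invertible. If $V_A^+(p)<\infty$, then \eqref{eq:flat} and~\eqref{eq:sup} give $\varphi(q)\leq C\norm{q-p}^2$ near~$p$, hence on~$\Delta$. This implies the stated bound. The converse holds because $\EE\norm{\q_p^\theta-p}^2\leq C\theta$.
\end{proof}

\subsection{Proofs of the results in Sect.~\ref{sec:results} and Sect.~\ref{sec:example}}

\subsubsection{Infinite marginal value}

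An \emph{$\varepsilon$-block} is a smooth $\varepsilon$-Lipschitz function~$u$ on~$\RR^n$ with $u(0)=0$ and $0\leq D^2u\leq2I$.

\begin{lemma}[after G\'asp\'ar~\cite{Gaspar}]
\label{lem:block}
If $F\subset\RR^n$ is compact and $|F|<\omega_n(\varepsilon/2)^n$, there is an $\varepsilon$-block~$u$ with $\Lap u\geq1$ on~$F$.
\end{lemma}

\begin{proof}
Let $R=\varepsilon/2$. Take a continuous $g\colon\RR^n\to[0,1]$, equal to~$1$ near~$F$, whose support is compact and has measure less than~$\omega_nR^n$. The set~$\mathcal Z$ of $R$-Lipschitz convex functions that vanish at~$0$ is convex, and compact for locally uniform convergence.

For $z\in\mathcal Z$, the proximal map $P=(\mathrm{Id}+\partial z)^{-1}$ is $1$-Lipschitz, so
\[
\int g(x+\nabla z(x))\,dx\leq|P(\operatorname{supp}g)|<\omega_nR^n.
\]
Let $\nu_z$ be the measure $g(x+\nabla z(x))\,dx$, plus the atom at~$0$ that brings its mass to~$\omega_nR^n$. Let $\Phi(z)\in\mathcal Z$ be the function given by~(B) for~$\nu_z$. If $z_j\to z$, then $\nabla z_j\to\nabla z$ almost everywhere, so $\nu_{z_j}\to\nu_z$. Weak continuity and the uniqueness in~(B) give $\Phi(z_j)\to\Phi(z)$. By the Schauder--Tychonoff theorem, $\Phi$ has a fixed point~$z$. It satisfies
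\begin{equation}
|\partial z(X)|\geq\int_Xg(x+\nabla z(x))\,dx\quad\text{for every Borel set }X.
\label{eq:fixed}
\end{equation}

The Moreau envelope $w(y)=\min_x\{z(x)+\norm{y-x}^2/2\}$ is convex and $R$-Lipschitz, and $\nabla w=\mathrm{Id}-P$ is $1$-Lipschitz. We claim that $\norm{D^2w(y)}\geq1/2$ at each interior point~$y$ of $\{g=1\}$ where $\nabla w$ is differentiable. Otherwise there is $\beta<1/2$ such that, for $y'$ near~$y$,
\[
\norm{\nabla w(y')-\nabla w(y)}\leq\beta\norm{y'-y},
\qquad
\norm{P(y')-P(y)}\geq(1-\beta)\norm{y'-y}.
\]
Put $x=P(y)$. The point~$y$ is isolated in the convex set $P^{-1}(x)=x+\partial z(x)$, so this set is~$\{y\}$. By upper semicontinuity of~$\partial z$, the sets $P^{-1}(B(x,s))$ shrink to~$y$ as $s\to0$. For small~$s$, the set $\partial z(B(x,s))=\nabla w\big(P^{-1}(B(x,s))\big)$ therefore lies in a ball of radius $s\beta/(1-\beta)<s$. But the integrand in~\eqref{eq:fixed} equals~$1$ almost everywhere on $B(x,s)$, a contradiction.

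Thus $\Lap w\geq1/2$ almost everywhere near~$F$. We obtain~$u$ by mollifying~$2w$ at a small scale and adding a constant.
\end{proof}

For a smooth function~$u$, set
\[
\Theta u(x)=\sup_{0<\norm h\leq1}\frac{|u(x+h)-u(x)-\ps{\nabla u(x)}{h}|}{\norm h^2}.
\]
By Taylor's formula, $\Theta u$ is continuous and $\norm{D^2u(x)}\leq2\Theta u(x)$.

\begin{lemma}
\label{lem:choice}
For every $\varepsilon>0$ and $N\geq1$, there is $\delta(\varepsilon,N)>0$ with the following property. If $F$ is compact and $|F|\leq\delta(\varepsilon,N)$, there are $\varepsilon$-blocks $u^1,\dots,u^N$ such that $\Lap u^i\geq1$ on~$F$ for all~$i$, and such that, at each $x\in\Delta$, all indices~$i$ but at most one satisfy
\begin{equation}
\Lap u^i(x)\geq1\quad\text{or}\quad\Theta u^i(x)\leq1/N.
\label{eq:alternative}
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be an $\eta$-block. Apply the bound of the supremum by the average, and then Green's formula, to $u$ minus its tangent at~$x$. This gives
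\[
\Theta u(x)\leq C\sup_{0<s\leq2}\frac{\mu_u(B(x,s))}{|B(x,s)|}.
\]
As $\mu_u(B_3)\leq C\eta$, the Hardy--Littlewood maximal inequality shows that the compact set
\[
X(u)=\{x\in\Delta\mid\Theta u(x)\geq1/N\}
\]
has measure at most $C_0N\eta$, where $C_0$ depends only on~$n$.

Choose successively $\varepsilon=\eta_N\geq\eta_{N-1}\geq\dots\geq\eta_1>0$ and then $\delta>0$ so that
\[
\delta+\sum_{j<i}C_0N\eta_j<\omega_n(\eta_i/2)^n\quad\text{for all }i\leq N.
\]
Starting from $F_1=F$, let $u^i$ be the $\eta_i$-block given by Lemma~\ref{lem:block} for~$F_i$, and let $F_{i+1}=F_i\cup X(u^i)$. If \eqref{eq:alternative} fails, then $x\in F_{i+1}\setminus F_i$. This happens for at most one index.
\end{proof}

\begin{lemma}
\label{lem:everywhere}
Let $E\subset\Delta$ have measure zero and let $\varepsilon>0$. There is a function~$\psi$ on~$B_2$ with Lipschitz gradient, twice differentiable at \emph{every} point of~$\Delta$, such that
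\[
|\psi|+\norm{\nabla\psi}\leq\varepsilon,
\qquad
\psi+\tfrac{\varepsilon}{2}\norm{\cdot}^2\text{ is convex},
\qquad
\Lap\psi\geq1-n\varepsilon\text{ on }E.
\]
\end{lemma}

\begin{proof}
Take closed balls $(O_l)_{l\geq1}$ with $\sum_l|O_l|<\infty$, such that each point of~$E$ lies in infinitely many of them. Fix a smooth $\zeta\colon\RR\to[0,1]$, equal to~$1$ on $(-\infty,1]$ and to~$0$ on $[2,\infty)$. Let $\mathbf i_1,\mathbf i_2,\dots$ be independent random indices, with $\mathbf i_j$ uniform on $\{1,\dots,2^j\}$.

\smallskip
\emph{Construction.} We shall choose numbers $\varepsilon_j>0$ and integers $l_1<l_2<\cdots$. Lemma~\ref{lem:choice} will be applied to
\[
F_j=\bigcup_{l_j\leq l<l_{j+1}}O_l
\]
with parameters $\varepsilon_j$ and~$2^j$, to give deterministic blocks $u_j^1,\dots,u_j^{2^j}$. We then define the random functions
\[
u_j=u_j^{\mathbf i_j},
\qquad
\chi_j=\zeta\Big(\sum_{i\leq j-2}\Lap u_i\Big),
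\qquad
\Psi=\sum_{j\geq1}\chi_ju_j.
\]
The delay of two steps in~$\chi_j$ allows the choices to be made in the following order. At the start of step~$j$, the finitely many realizations of~$\chi_j$ are known; note that $\chi_1=\chi_2=1$. We choose $\varepsilon_j$ so small that, for each realization and every $\varepsilon_j$-block~$u$,
\begin{align}
|\chi_ju|+\norm{\nabla(\chi_ju)}+\norm{D^2(\chi_ju)-\chi_jD^2u}&\leq2^{-j}\varepsilon&&\text{on }B_2,
\label{eq:product}\\
\Theta(\chi_ju)&\leq\Theta u+2^{-j}&&\text{on }\Delta.
\label{eq:theta}
\end{align}
The first is possible by the product rule. The second is possible because
\[
\Theta(\chi_ju)\leq\chi_j\,\Theta u+|u|\,\Theta\chi_j+\varepsilon_j\sup_{B_2}\norm{\nabla\chi_j}\quad\text{on }\Delta.
\]
Next we choose $l_j>l_{j-1}$ with $\sum_{l\geq l_j}|O_l|\leq\delta(\varepsilon_j,2^j)$. For $j\geq2$, this determines~$F_{j-1}$, hence the blocks~$u_{j-1}^i$ and the function~$\chi_{j+1}$. This completes step~$j$.

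\smallskip
\emph{Uniform bounds.} We have $0\leq\Lap u_j\leq2n$. If $\chi_j(x)\neq0$, then $\sum_{i\leq j}\Lap u_i(x)\leq2+4n$. Hence $\sum_j\chi_j\Lap u_j\leq2+4n$. By~\eqref{eq:product}, the series~$\Psi$ converges in~$C^1(B_2)$, with $|\Psi|+\norm{\nabla\Psi}\leq\varepsilon$, and the Hessians of its partial sums lie between $-\varepsilon I$ and $(2+4n+\varepsilon)I$. Thus $\Psi+\frac\varepsilon2\norm\cdot^2$ is convex, and $\nabla\Psi$ is Lipschitz with a deterministic constant.

\smallskip
\emph{Behavior at a fixed point $x\in\Delta$.} Suppose first that $\Lap u_j(x)\geq1$ for infinitely many~$j$. This holds for every realization when $x\in E$. Some partial sum of $\sum_i\Lap u_i$ then exceeds~$2$ on a neighborhood of~$x$, and all but finitely many~$\chi_j$ vanish there. So $\Psi$ is smooth near~$x$. Moreover, $\chi_j(x)=1$ up to and including the first index~$j$ for which $\sum_{i\leq j}\Lap u_i(x)\geq1$. By~\eqref{eq:product}, we get $\Lap\Psi(x)\geq1-n\varepsilon$.

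In general, the probability that $u_j$ violates~\eqref{eq:alternative} at~$x$, with $N=2^j$, is at most~$2^{-j}$. By the Borel--Cantelli lemma, almost surely either the previous case occurs or $\Theta u_j(x)\leq2^{-j}$ for all large~$j$. In the latter case, \eqref{eq:theta} gives $\sum_j\Theta(\chi_ju_j)(x)<\infty$. The second order expansions at~$x$ can then be summed term by term. We conclude that $\Psi$ is almost surely twice differentiable at~$x$.

\smallskip
\emph{Averaging.} Let $\psi=\EE\Psi$. For each $x\in\Delta$, the random variable
\[
\sup_{0<\norm h\leq s}\norm h^{-2}\big|\Psi(x+h)-\Psi(x)-\ps{\nabla\Psi(x)}{h}-\tfrac12\ps{D^2\Psi(x)h}{h}\big|
\]
is bounded by a constant, and it tends to~$0$ almost surely as $s\to0$. By dominated convergence, $\psi$ is twice differentiable at~$x$, with Hessian $\EE D^2\Psi(x)$. The other properties pass to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:infinite}]
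Item~3 implies item~1 by Proposition~\ref{pr:one}.

Assume item~1. Then $E$ has measure zero by Proposition~\ref{pr:one}. As $\VoI_A$ is bounded and continuous,
\[
E=\bigcap_{j\geq1}\ \bigcup_{0<\theta\leq1}\{p\in\PRIORS\mid\VoI_A(p,\theta)>j\theta\}
\]
is a $G_\delta$ set. This gives item~2.

Assume item~2, and write $E=\bigcap_{j\geq1}U_j$ with decreasing open sets $U_j\subset\PRIORS$. On each~$U_j$, take a locally finite smooth partition of unity $(\eta_{jl})_{l\geq1}$ with compact supports in~$U_j$. Let $g_{jl}=\eta_{jl}\psi_{jl}$, extended by zero, where $\psi_{jl}$ is given by Lemma~\ref{lem:everywhere}. The function~$g_{jl}$ has a Lipschitz gradient and is twice differentiable everywhere. By the product rule, we can take the parameter in the lemma so small that:
\begin{itemize}
\item $|g_{jl}|\leq2^{-j-l}\dist(\cdot,\RR^n\setminus U_j)^3$ and $\norm{\nabla g_{jl}}\leq2^{-j-l}$;
\item $v_{jl}:=g_{jl}+2^{-j-l}\norm\cdot^2$ is convex, and $\Lap v_{jl}\geq\eta_{jl}$ on~$E$.
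\end{itemize}
The function
\[
v=\norm\cdot^2+\sum_{j,l}v_{jl}=2\norm\cdot^2+\sum_{j,l}g_{jl}
\]
is convex and~$C^1$ on~$\RR^n$. Its restriction to~$\Delta$ is the value function of an agent~$A$ who is undecided at no prior.

Let $p\in\PRIORS\setminus E$. Then $p\in U_j$ for only finitely many~$j$, and for these~$j$ all but finitely many~$g_{jl}$ vanish on a neighborhood of~$p$. For the other~$j$, the terms $|g_{jl}(p+h)|$ sum to at most~$\norm h^3$. Hence $v$ is twice differentiable at~$p$. As $v-\norm\cdot^2$ is convex, the agent is flexible at~$p$.

Let $p\in E$, and let $J$ be a finite set of pairs $(j,l)$. The function $v-\sum_Jv_{jl}$ is convex. By Jensen's inequality and Proposition~\ref{pr:one}, applied to $\sum_Jv_{jl}$,
\[
\liminf_{\theta\to0}\frac{\VoI_A(p,\theta)}{\theta}
\geq\frac12\sum_J\tr\big(S_p^\top D^2v_{jl}(p)S_p\big)
\geq c\sum_J\eta_{jl}(p),
\]
where $c>0$ depends only on the invertible matrix~$S_p$. Since $\sum_l\eta_{jl}(p)=1$ for every~$j$, we obtain $V_A(p)=\infty$. This gives item~3.
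\end{proof}

\subsubsection{Between undecided and flexible}

\begin{lemma}
\label{lem:transport}
For each compact $Q\subset\PRIORS$, there is $c_Q>0$ with the following property. Let $p_i\in Q$ and $\kappa_i\geq0$, with $\sum_i\kappa_i^r\leq1$. Then some agent~$A$ has a $1$-Lipschitz value function that vanishes at~$0$, and satisfies
\[
\VoI_A(p,\theta)\geq c_Q\big(\theta+\kappa_i\sqrt\theta\big)
\quad\text{whenever }p\in Q\text{ and }\norm{p-p_i}\leq\sqrt\theta\leq1.
\]
\end{lemma}

\begin{proof}
Put $x_i=\bar m(p_i)\in\RR^r$. Let $u$ be given by~(B) for $\nu=\sum_i\kappa_i^r\delta_{x_i}$, so that $\Lip u\leq\omega_r^{-1/r}$. Take $p$, $i$ and~$\theta$ as in the statement. Let $x=\bar m(p)$, $a\in\partial u(x)$ and $\varphi=u-u(x)-\ps{a}{\cdot-x}\geq0$.

Since $|\partial u(x_i)|\geq\kappa_i^r$, some $b\in\partial u(x_i)$ satisfies $\norm{b-a}\geq\omega_r^{-1/r}\kappa_i$. Moving from~$x_i$ by a distance~$\sqrt\theta$ in the direction $b-a$, we find a point within distance~$C\sqrt\theta$ of~$x$ at which $\varphi\geq c\kappa_i\sqrt\theta$.

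The map~$\bar m$ is affine, and $\bar m(p+S_ph)=x+\Gamma_ph$, where $\Gamma_p$ is the covariance matrix of the drift under~$p$. This matrix is invertible and continuous in~$p$. By \eqref{eq:flat} and~\eqref{eq:sup}, the observation is worth at least $c\kappa_i\sqrt\theta-C\theta$ under the value function $u\circ\bar m$.

Under the value function~$\norm\cdot^2$, it is worth $\EE\norm{\q_p^\theta-p}^2\geq c\theta$. This follows from~\eqref{eq:linear} for small~$\theta$, uniformly on~$Q$, and then for all $\theta\leq1$ because the left side is nondecreasing in~$\theta$. It remains to add a large multiple of~$\norm\cdot^2$ to $u\circ\bar m$ and to normalize.
\end{proof}

In the next two proofs, we take $p^0$ in the interior of~$Q$. We fix a closed cube $T\subset\RR^r$, centered at~$0$, with $e(T)\subset Q$.

\begin{proof}[Proof of Theorem~\ref{th:targets}]
Item~2 implies item~1 by Lemma~\ref{lem:transport}, after rescaling the payoffs.

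Suppose that item~1 holds and item~2 fails. Put $\kappa_i=y_i/\sqrt{\theta_i}$. This sequence is bounded, because $\VoI_A(p,\theta)\leq C\sqrt\theta$ for any given agent. For every integer $j\geq1$, the sum of~$\kappa_i^r$ over the indices with $y_i>j\theta_i$ is infinite, since otherwise \eqref{eq:targets} could be satisfied with $\lambda=j$.

We choose inductively disjoint finite sets $I_j\subset\{i\mid y_i>j\theta_i\}$ and points $x_i\in T$ such that the balls $B(x_i,\rho_i)$, with $\rho_i=\kappa_i/j$ and $i\in I_j$, cover at least half of~$T$ in measure. This is possible: with independent uniform centers, a given point of~$T$ is missed with probability at most $\exp(-c\sum_{I_j}\rho_i^r)$, and the sum can be made as large as we wish.

Let $A$ meet the targets at the priors $p_i=e(x_i)$, unused indices being placed at~$p^0$. Write $u=u_A$. By~\eqref{eq:leaf}, $G_u(x_i,\sqrt{\theta_i})\geq\kappa_i\sqrt{\theta_i}$. The function $G_u(x_i,\cdot)$ is convex and vanishes at~$0$, and $\rho_i>\sqrt{\theta_i}$. Therefore
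\begin{equation}
G_u(x_i,\rho_i)\geq\kappa_i\rho_i=j\rho_i^2\quad\text{for }i\in I_j.
\label{eq:large}
\end{equation}
The points of~$T$ that are covered for infinitely many~$j$ form a set of measure at least~$|T|/2$. So $u$ is twice differentiable at one of them, say~$x$. As $u$ has quadratic growth, $u$ minus its tangent at~$x$ lies between $0$ and $C\norm{\cdot-x}^2$ on all of~$\RR^r$. Whenever $x\in B(x_i,\rho_i)$, this gives
\[
G_u(x_i,\rho_i)\leq C\,\EE\norm{x_i-x+\rho_i\xi}^2\leq C(1+r)\rho_i^2,
\]
which contradicts~\eqref{eq:large} for large~$j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:scoring}]
For the lower bound, apply Lemma~\ref{lem:transport} with $\kappa_i=N^{-1/r}$. The supporting affine functions of the resulting value function take values in $[-3,3]$ on~$\Delta$. An affine change of payoffs brings them into~$[0,1]$.

For the upper bound, let $M=\lfloor N^{1/r}\rfloor$ and divide~$T$ into $M^r$ equal cubes with centers~$x_i$. Take the priors~$e(x_i)$, with repetitions if needed. Let $A\subset[0,1]^K$ and $u=u_A$, and let $\bar\sigma(s)$ be the average of $\sigma_u(x_i,s)$ over the $M^r$ centers.

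For $1/M\leq s\leq1$, each point lies in at most $C(sM)^r$ of the balls $B(x_i,s)$. These are contained in a fixed ball, whose $\mu_u$-measure is bounded by~\eqref{eq:growth}. Hence $\bar\sigma(s)\leq Cs$. The same bound holds for $s\geq1$ by~\eqref{eq:growth}. By monotonicity, $\bar\sigma(s)\leq C(s+1/M)$ for all $s>0$. Then \eqref{eq:gaussian} and~\eqref{eq:leaf} show that the average of $\VoI_A(e(x_i),\theta)$ is at most $C(\theta+\sqrt\theta/M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exponent}]
Put $\alpha=d/r\in(0,1)$, so that $2\gamma=1+\alpha$.

\smallskip
\emph{Item 1.} Let $(Q_j)$ be increasing compact sets with union~$\PRIORS$, and let $\delta_j=2^{-j}c_{Q_j}/j$. Cover $E\cap Q_j$ by countably many balls $B(p_{ji},t_{ji})$ with
\[
p_{ji}\in Q_j,\qquad0<t_{ji}\leq1/j,\qquad\sum_it_{ji}^d\leq\delta_j^r.
\]
Let $v_j$ be the value function given by Lemma~\ref{lem:transport} for these centers and $\kappa_i=t_{ji}^\alpha/\delta_j$. Let $A$ have value function $\sum_j2^{-j}v_j$. If $p\in E$, then for all large~$j$ we have $p\in Q_j\cap B(p_{ji},t_{ji})$ for some~$i$. With $\theta=t_{ji}^2\leq j^{-2}$, we obtain $\VoI_A(p,\theta)\geq j\theta^\gamma$.

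\smallskip
\emph{Item 2.} Let $b=2\sqrt r$ and $M_j=M_0+j$. Define
\[
\rho_0=1,
\qquad
\rho_{j+1}=\rho_j\Big(\frac{b^{r-1}}{M_j}\Big)^{1/\alpha},
\qquad
h_{j+1}=\frac{\rho_j}{bM_{j+1}}.
\]
As $\alpha<1$, we can take the integer~$M_0$ so large that $\rho_{j+1}\leq h_{j+1}$ for all $j\geq0$.

We build a tree of points of~$\RR^r$, whose generation~$0$ is the origin. For a point~$x$ of generation~$j$, divide the cube of center~$x$ and side $\rho_j/\sqrt r$ into $M_{j+1}^r$ equal cubes. Their centers~$x'$ are the children of~$x$. The balls $B(x',h_{j+1})$ are disjoint and lie in $B(x,\rho_j/2)$.

Let $X$ be the compact set of points that are within distance~$\rho_j$ of generation~$j$ for every~$j$, and let $E=e(X)$. The logarithm of the size of generation~$j$ is asymptotic to $rj\log j$, while $\log(1/\rho_j)\sim\alpha^{-1}j\log j$. Hence $X$ and~$E$ have dimension at most $r\alpha=d$.

Let $A$ be any agent and let $u=u_A$. Starting from $x_0=0$, choose a child~$x_{j+1}$ of~$x_j$ such that
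\[
\mu_u\big(B(x_{j+1},h_{j+1})\big)\leq M_{j+1}^{-r}\,\mu_u\big(B(x_j,\rho_j)\big).
\]
By the monotonicity of~$\sigma_u$,
\[
\sigma_u(x_{j+1},\rho_{j+1})
\leq\sigma_u(x_{j+1},h_{j+1})
\leq\frac{b^{r-1}}{M_{j+1}}\sigma_u(x_j,\rho_j)
=\Big(\frac{\rho_{j+2}}{\rho_{j+1}}\Big)^\alpha\sigma_u(x_j,\rho_j).
\]
Thus $\sigma_u(x_j,\rho_j)\leq C\rho_{j+1}^\alpha$ for all~$j$. The points~$x_j$ converge to some $x\in X$, with $\norm{x-x_j}\leq\rho_j/2$. For $\rho_{j+1}/2\leq s\leq\rho_j/2$, we get
\[
\sigma_u(x,s)\leq\sigma_u(x,\rho_j/2)\leq2^{r-1}\sigma_u(x_j,\rho_j)\leq Cs^\alpha.
\]
Together with~\eqref{eq:growth}, this gives $\sigma_u(x,s)\leq C(s^\alpha+s)$ for all $s>0$. By \eqref{eq:gaussian} and~\eqref{eq:leaf}, $\VoI_A(e(x),\theta)\leq C\theta^\gamma$ for $\theta\leq1$.

Finally, item~1 now implies $\mathcal H^d(E)>0$, so the dimension of~$E$ is exactly~$d$.
\end{proof}

\subsubsection{Finite marginal value}

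For a convex function~$w$, we write $\LL w(p)=\frac12\tr(S_p^\top D^2w(p)S_p)$, so that $V_A=\LL v_A$ almost everywhere. The same formula with the distributional Hessian defines a nonnegative measure~$\mathbf Lw$ on~$\PRIORS$, whose absolutely continuous part has density~$\LL w$. Until the end of the proof of Theorem~\ref{th:profile}, the source has full rank.

\begin{lemma}
\label{lem:correct}
Let $Q\subset\PRIORS$ be compact and let $g\in L^n(Q)$ be nonnegative. There is a convex function~$u$ on~$\RR^n$ with $u(0)=0$, such that $\LL u\geq g$ almost everywhere on~$Q$ and
\[
\Lip u+\int_Q\LL u\leq C_Q\norm g_{L^n(Q)}.
\]
\end{lemma}

\begin{proof}
Apply~(B) to the measure with density~$g^n$ on~$Q$. The resulting function satisfies $\Lip u\leq C\norm g_{L^n(Q)}$ and $\mu_u(B_1)\leq C\Lip u$. By~\eqref{eq:alexandrov} and Lebesgue's differentiation theorem, $\det D^2u\geq g^n$ almost everywhere on~$Q$. The inequality of arithmetic and geometric means gives $\Lap u\geq ng$. On~$Q$, we have $c\Lap u\leq\LL u\leq C\Lap u$, so a constant multiple of~$u$ has the required properties.
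\end{proof}

Fix a nonnegative $f\in L^n_{\mathrm{loc}}(\PRIORS)$. We call a Lipschitz convex function~$w$ on~$\Delta$ \emph{admissible} if $\LL w\geq f$ almost everywhere or, equivalently, if $\mathbf Lw\geq f\,dp$. Its \emph{excess} is
\[
J(w)=\int_\Delta\min\{1,\LL w-f\}\,dp
=\inf_\chi\Big\{\int\chi\,d\mathbf Lw-\int\chi f\,dp+\int_\Delta(1-\chi)\,dp\Big\},
\]
where $\chi$ ranges over smooth functions with values in~$[0,1]$ and compact support in~$\PRIORS$. The infimum is approached by letting~$\chi$ approximate the indicator of a large compact subset of $\{\LL w-f<1\}$ that carries no singular mass. Two integrations by parts show that $w\mapsto\int\chi\,d\mathbf Lw$ is continuous for uniform convergence. Hence a Lipschitz uniform limit of admissible functions is admissible, and $J$ is upper semicontinuous.

\begin{lemma}
\label{lem:lower}
If $w$ is admissible and $\varepsilon>0$, there is an admissible~$w'$ with
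\[
|w'-w|\leq\varepsilon,\qquad\Lip w'\leq\Lip w+\varepsilon,\qquad J(w')\leq\varepsilon.
\]
\end{lemma}

\begin{proof}
Choose compact convex sets $Q'\subset\operatorname{int}Q$ and $Q\subset\PRIORS$ with $|\Delta\setminus Q'|\leq\varepsilon/2$. We first show that, for every $\tau>0$, there is a convex function~$\tilde w$ on~$Q$ such that, on~$Q$,
\begin{equation}
|\tilde w-w|\leq\tau,
\quad
\Lip\tilde w\leq\Lip w+\tau,
\quad
\LL\tilde w\geq f\text{ a.e.},
\quad
\int_Q(\LL\tilde w-f)\leq\tau.
\label{eq:local}
\end{equation}

Let $\phi_\eta$ be a standard mollifier of small radius~$\eta$, and let $w_1=w*\phi_\eta+\eta\norm\cdot^2$. There are numbers $\beta_\eta\to0$ such that $S_pS_p^\top\geq(1-\beta_\eta)S_qS_q^\top$ whenever $p\in Q$ and $\norm{q-p}\leq\eta$. As the distributional Hessian of~$w$ is positive semidefinite,
\[
\LL w_1>g:=(1-\beta_\eta)\,f*\phi_\eta\quad\text{on }Q.
\]
As $\eta\to0$, we have $w_1\to w$ uniformly on~$Q$ and $g\to f$ in~$L^n(Q)$. Also, $\Lip w_1\leq\Lip w+2\eta$ on~$Q$.

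Fix~$\eta$. The function $\lambda=g/\LL w_1$ is continuous on~$Q$, with values in~$[0,1)$. Let $\ell_y$ be the affine function tangent to~$w_1$ at~$y$. For a finite set $Y\subset Q$, put
\[
w_2=\max_{y\in Y}\big\{\lambda(y)w_1+(1-\lambda(y))\ell_y\big\}
=w_1-\min_{y\in Y}\,(1-\lambda(y))(w_1-\ell_y).
\]
This function is convex, and $\Lip w_2\leq\Lip w_1$ on~$Q$. At $p\in Q$, the term of index~$y$ in the minimum lies between $c\norm{p-y}^2$ and $C\norm{p-y}^2$, with constants independent of~$Y$. So, as $Y$ becomes dense in~$Q$, we have $w_2\to w_1$ uniformly, and the minimizing indices~$y$ tend to~$p$ uniformly in~$p$.

Two convex functions have the same Hessian almost everywhere on the set where they agree. Therefore, for almost every~$p$, we have $\LL w_2(p)=\lambda(y)\LL w_1(p)$ with $y$ a minimizing index. It follows that $\LL w_2\to g$ in~$L^\infty(Q)$. Choosing first~$\eta$ and then~$Y$, we make $\norm{\LL w_2-f}_{L^n(Q)}$ as small as we wish. We obtain~\eqref{eq:local} with $\tilde w=w_2+u$, where $u$ is given by Lemma~\ref{lem:correct} for the positive part of $f-\LL w_2$.

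It remains to extend~$\tilde w$. The function $w_0=w+\frac\varepsilon4\dist(\cdot,Q')-2\tau$ is admissible. We have $w_0<\tilde w$ on~$Q'$ and, if $\tau$ is small, $w_0>\tilde w$ near the boundary of~$Q$. Let $w'=\max\{w_0,\tilde w\}$ on~$Q$ and $w'=w_0$ elsewhere. This function is locally convex, hence convex. Its Hessian agrees almost everywhere with that of $w_0$ or of~$\tilde w$, so it is admissible. Finally, $J(w')\leq\tau+|\Delta\setminus Q'|$, and the three required bounds hold for small~$\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:profile}]
We begin with item~2. Let $w_0=v_{A'}$ and $\varepsilon_1=\varepsilon/2$. For $j\geq1$, obtain $w_j$ from~$w_{j-1}$ by Lemma~\ref{lem:lower} with parameter~$\varepsilon_j$. Then use upper semicontinuity to choose $\varepsilon_{j+1}\leq\varepsilon_j/2$ such that every admissible function within $2\varepsilon_{j+1}$ of~$w_j$ has excess at most~$2\varepsilon_j$.

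The functions~$w_j$ have bounded Lipschitz constants, and they converge uniformly to an admissible~$w$ with $|w-w_j|\leq2\varepsilon_{j+1}$ for all $j\geq0$. Hence $|w-v_{A'}|\leq\varepsilon$ and $J(w)=0$, that is, $\LL w=f$ almost everywhere.

The first assertion of item~1 follows, since Lemma~\ref{lem:correct} provides an agent~$A'$ with $V_{A'}\geq f$. For the second, let $1<\beta<n/s$, and let $f(p)=\norm p^{-\beta}$ on a small ball around the origin and $f=0$ elsewhere. Then $f\in L^s$, and $\int_{B_t}f\geq ct^{n-\beta}$ for small~$t$. On the other hand, every agent satisfies
\[
\int_{B_t}V_A\leq C\mu_{v_A}(B_t)\leq Ct^{n-1}.
\]
Letting $t\to0$, we see that $V_A=f$ almost everywhere is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rigid}]
Since $r<n$, each set $e_q(\RR^r)$ has measure zero. Let $U$ be an open set containing these sets for a countable dense family of priors~$q$. Its measure can be made arbitrarily small.

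Suppose that $V_A\geq1$ almost everywhere on $U\cap O$. Let $p\in O$ be a point where $v=v_A$ is twice differentiable, and let $\beta<1$. We show that $V_A(p)\geq\beta$. Subtracting an affine function, which does not change~$V_A$, we may assume that $\nabla v(p)=0$. The subgradients of~$v$ then tend to~$0$ near~$p$.

Put $\varphi_q=v\circ e_q$. If $v$ is twice differentiable at $e_q(x)$, the chain rule and the identity $De_q(x)=S_{e_q(x)}$ give
\begin{equation}
\big|\tfrac12\Lap\varphi_q(x)-V_A(e_q(x))\big|\leq C\norm{\nabla v(e_q(x))}.
\label{eq:chain}
\end{equation}
Choose $\rho>0$ and a neighborhood~$\mathcal N$ of~$p$ such that, for $q\in\mathcal N$ and $x\in B_\rho$, the point $e_q(x)$ lies in~$O$ and the right side of~\eqref{eq:chain} is at most $1-\beta$.

The priors~$q$ with $e_q(\overline{B_\rho})\subset U$ form a dense open set. For each~$x$, the map $q\mapsto e_q(x)$ is a diffeomorphism of~$\PRIORS$. By Fubini's theorem, for almost every such $q\in\mathcal N$, we have $\Lap\varphi_q\geq2\beta$ almost everywhere on~$B_\rho$. By~\eqref{eq:leaf}, $\varphi_q$ is convex up to a quadratic function, so this inequality also holds in the sense of distributions.

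Letting $q\to p$ along these priors, we obtain $\Lap\varphi_p\geq2\beta$ on~$B_\rho$ in the sense of distributions. As $\varphi_p$ is twice differentiable at~$0$, the mean value inequality gives $\Lap\varphi_p(0)\geq2\beta$. By~\eqref{eq:chain}, $V_A(p)\geq\beta$. Since $\beta<1$ is arbitrary, $V_A\geq1$ almost everywhere on~$O$.
\end{proof}

\end{document}
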